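# Subtractive Mixture Models beyond Squaring: The Cost of Non-Negativity

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture with negative weights defines a distribution only if its output is non-negative. Squaring guarantees this, and several generalizations of squaring aim to give up less expressiveness for the same guarantee. We prove two limits that do not depend on how non-negativity is enforced. First, we construct a polynomial-size structured circuit over $n$ Boolean variables with negative mass $2^{-n^{\Omega(1)}}$ that is as hard to repair as possible. Any structured circuit that removes a fraction $\Delta$ of this negative mass either has size $2^{n^{\Omega(1)}}$ or lies at total variation distance at least $\Delta-o(1)$. This trade-off is unconditional and asymptotically optimal, and it allows arbitrary real or complex weights. Second, unless the polynomial hierarchy collapses, no efficient parameterization of structured circuits that is non-negative by construction can approximate all non-negative structured circuits with polynomial overhead, even to distance $1-1/\mathrm{poly}$.

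## 1 Introduction

A mixture model is a linear combination of simple components,

$$q(\mathbf X)=\sum\nolimits_{i=1}^K w_i\,q_i(\mathbf X),$$

and a probabilistic circuit nests such combinations with products. Marginalization relies only on linearity, so it stays tractable when some weights are negative. The difficulty is that $q$ may then take negative values.

Loconte et al. (2024) avoid this by squaring a structured-decomposable circuit. They prove that the resulting models can be exponentially smaller than structured circuits with non-negative weights. Squaring has its own exponential limitations, which led to sums of squares (Loconte et al., 2025) and Inception circuits (Wang & Van den Broeck, 2025). This line of work seeks a way of guaranteeing non-negativity that retains everything subtraction has to offer. Since learned models are approximate, it would be enough to retain it up to a small statistical error.

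Whether this is possible depends on two questions.

**(A)** *Does non-negativity itself cost anything?* If a small circuit is a distribution up to a negligible amount of negative mass, is some small non-negative circuit close to it?

**(B)** *Can one method reach all non-negative circuits?* Is there an efficient parameterization, non-negative by construction, that approximates every non-negative circuit with polynomial overhead?

Known separations between circuit classes answer neither question. Each one rules out a particular mechanism, such as non-negative weights, one square or a sum of squares. Its hard function is still computed by a small non-negative circuit of another kind. We show that non-negativity has an exponential cost, and that the answer to (B) is negative unless the polynomial hierarchy collapses.

**Contributions.** **i)** We introduce *rotation mixtures*. A small circuit that matches one of them on typical inputs must also reproduce its exponentially small negative mass (Sec. 3). **ii)** We determine the worst-case trade-off between negative mass and approximation error: no small circuit does appreciably better than mixing with the uniform distribution (Theorem 1). This separates almost non-negative circuits from *all* non-negative structured circuits and, over large alphabets, from unstructured ones too. **iii)** We deduce that a quantum state can be exponentially close to a small matrix product operator and almost perfectly distinguishable from every small positive one (Corollary 1). **iv)** We prove that it is coNP-hard to tell a non-negative circuit from one that is far from all small non-negative circuits (Theorem 2). This gives our answer to (B) (Theorem 3).

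## 2 Subtractive Mixtures and Their Negative Mass

All variables have finite domains, and we read functions as densities with respect to the uniform distribution. Thus $\mathbb E$ is the uniform average, $\|g\|_1=\mathbb E|g|$, and $d(g,h)=\frac12\|g-h\|_1$ is the total variation distance. We write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$.

**Definition 1** (Negative mass). The *negative mass* of a real function $g$ is $\operatorname{neg}(g)=\mathbb E\,g_-$. We call $g$ *normalized* if $\mathbb E g=1$, and *valid* if also $\operatorname{neg}(g)=0$.

**Circuits.** All our circuits are smooth and decomposable. Each input unit computes an arbitrary function of one variable. Weights may be real or complex, provided the output is real. A circuit is *structured* if its products follow a binary tree region graph (App. A). A variable is either a bit or a *word*, meaning a bit string treated as a single variable. Validity is a condition on the output alone, so we do not ask that it can be checked efficiently.

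**Two ways to reduce negative mass.** Let $q$ be normalized. *Clipping* gives the valid function $q_+/\mathbb E q_+$ at distance exactly $\operatorname{neg}(q)$, but it need not give a small circuit. *Dilution* gives $g=(1-\Delta)q+\Delta$ for $\Delta\in[0,1]$. This adds only a linear number of units, and

$$\operatorname{neg}(g)\le(1-\Delta)\operatorname{neg}(q),\qquad d(g,q)\le\Delta\,(1+\operatorname{neg}(q)).\tag{1}$$

Dilution looks very wasteful, since it may move half of the probability mass in order to halve a tiny negative mass. We will show that it is optimal in the worst case.

**Ranks.** For a set of variables $\mathbf Y$, arrange the values of $g$ in a matrix. Its rows are the assignments to $\mathbf Y$ and its columns are the assignments to the other variables. Let $\operatorname{rk}_g(\mathbf Y)$ be its rank.

The *word rank* of $g$ is the maximum of $\operatorname{rk}_g(\{X\})$ over single variables $X$. The *chain rank* is the least $R$ such that, in some ordering of the variables, every prefix $\mathbf Y$ has $\operatorname{rk}_g(\mathbf Y)\le R$. A circuit of size $S$ has word rank at most $S$. If it is structured and has $n$ variables, its chain rank is at most $S^{\log_2 n}$ (Lemma A.1). Our size lower bounds use nothing else about circuits.

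## 3 Building Circuits with Persistent Negative Mass

Consider $f(u)=1+\frac2s\sum_{i=1}^s u_i$ with independent centered $u_i\in[-1,1]$. It is negative with exponentially small probability, and a small term of higher degree would make it non-negative. We will encode the $u_i$ so that small circuits can express polynomials of degree two in them, but cannot express such a correction.

Throughout, $s$ is a sufficiently large integer, asymptotic notation hides absolute constants, and

$$B=4s^{113},\qquad m=s^{48},\qquad L=s^{13},\qquad \kappa=s^{-4},\qquad N=s^{22}.$$

The exponents are not optimized.

### 3.1 Rotation Mixtures

A *site* is a pair of words $x,y\in\{0,1\}^{2B}$. It determines the Gaussian integer

$$z(x,y)=\Big(\sum\nolimits_{a\le B}x_ay_a-\tfrac B4\Big)+\mathrm i\,\Big(\sum\nolimits_{a>B}x_ay_a-\tfrac B4\Big).$$

We give a site the density $w(z)=|z|^4/Z$, where $Z=\mathbb E|z|^4$. This density has a hole at the origin. We also give it the phase $\sigma(z)=z/\bar z$, with $\sigma(0)=1$.

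Fix $r\le s$. A *direction* is a vector $v\in\{-1,0,1\}^r$ with one, two or three non-zero entries. Take $m$ sites for each direction, and write $v_j$ and $z_j$ for the direction and value of site $j$. Define

$$\nu=\prod\nolimits_j w(z_j),\qquad \tau_i=\prod\nolimits_j\sigma(z_j)^{v_{j,i}}\quad(1\le i\le r).$$

Then $\nu$ is a valid density, and $\tau$ is a point of the torus $\mathbb T^r$ obtained by composing one rotation per site. For $\ell\in\mathbb Z^r$, we write $\tau^\ell=\prod_i\tau_i^{\ell_i}$ and $|\ell|=\sum_i|\ell_i|$.

**Definition 2** (Rotation mixture). A multilinear polynomial $f$ in $r\le s$ variables is *admissible* if it has degree at most two, satisfies $f(0)=1$, and has rational coefficients whose absolute values sum to at most $s$. Its *rotation mixture* is

$$q_f=\nu\cdot F(\tau),\qquad\text{where }F(\tau)=f(\operatorname{Re}\tau_1,\dots,\operatorname{Re}\tau_r).$$

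The phases involve divisions, but the factor $\nu$ cancels every denominator.

**Proposition 1** (Compact representation). *The function $q_f$ is normalized, and a structured circuit for it with rational parameters can be built in time polynomial in $s$ and the description length of $f$. If $f\ge0$ on $[-1,1]^r$, then $q_f$ is valid.*

The proof is in App. B.1.

### 3.2 Small Circuits Carry Only Low Frequencies

The next proposition is the main technical step. It applies to every function of moderate word rank, whatever its signs.

**Proposition 2** (Frequency filter). *For every real function $g$ of the sites with word rank at most $2^{2s^2}$, there is an event $\mathcal E$ such that $\mathbb E[\nu\,\mathbf 1_{\mathcal E^c}]\le2^{-s/2}$ and*

$$\big|\mathbb E[g\,\mathbf 1_{\mathcal E}\,\tau^\ell]\big|\le2^{-s^2}\|g\|_1\qquad\text{whenever }3\le|\ell|\le L.$$

We prove it in Apps. B.2 and B.3. The idea is that a low-rank function of $(x,y)$ can resolve $z(x,y)$ only coarsely. On a small ring around the hole, it therefore behaves like a Taylor polynomial in $z$ and $\bar z$. The density $w$ vanishes to order four, whereas a term that correlates with $\sigma^k$ for $k\ge3$ must vanish to order six. Each site that falls in the ring thus damps the high frequencies, and under $\nu$ many sites fall there.

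On $\mathcal E$, the distribution that $g$ induces on the torus is consequently described by $O(s^2)$ low-frequency coefficients. If $g$ is close to $q_f$, these are close to the coefficients of $F$. That determines the induced distribution even on the rare set where $F<0$.

To quantify this, let $\int$ denote the uniform average over $\mathbb T^r$ and put

$$\varphi(a)=\int(F+a)_-,\qquad \varepsilon^-=\varphi(2\kappa)-2^{-s^2/2},\qquad \varepsilon^+=\varphi(-\kappa)+2^{-s^2/2}.$$

**Proposition 3** (Persistence of negative mass). *We have $\operatorname{neg}(q_f)\le\varepsilon^+$. Every real function $g$ with word rank at most $2^{2s^2}$ and $\|g-q_f\|_1\le s^{-7}$ has $\operatorname{neg}(g)\ge\varepsilon^-$.*

The proof is in App. B.4.

### 3.3 Boolean Variables and Arbitrary Region Graphs

If we simply split words into bits, a circuit could interleave $x$ and $y$ and compute $z$ with a counter. We prevent this as follows.

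Let $J$ be the number of words, and let $H$ be the least power of two with $H\ge2(s^2+1)s^2J$. Replace each word by a *pool*, consisting of a pointer of $\log_2H$ bits and $H$ *blocks* of $2B+1$ bits each. The pointer selects one block, whose first $2B$ bits supply the word. Define

$$\tilde q_f=q_f(\text{selected words})\cdot\prod\nolimits_{\text{all blocks}}2\cdot\mathbf 1[\text{the block has even parity}].$$

The parity checks stop a small circuit from interleaving many blocks at once. The pointers then make it unlikely that it has interleaved the selected ones.

**Proposition 4** (Boolean variables). *The function $\tilde q_f$ is normalized, has the same negative mass as $q_f$, and has a structured circuit that can be built in polynomial time. Every real function $g$ with chain rank at most $2^{s^2}$ and $\|g-\tilde q_f\|_1\le s^{-9}$ has $\operatorname{neg}(g)\ge(1-2s^{-2})\varepsilon^-$.*

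The proof is in App. B.5.

### 3.4 From Small to Large Errors

So far, $g$ had to be polynomially close to its target. Taking independent copies removes this restriction with almost no loss.

**Proposition 5** (Products). *Suppose $\varepsilon^->0$ and $\varepsilon^+\le2^{-\sqrt s}$. Let $Q=q_f^{\otimes N}$ (resp. $Q=\tilde q_f^{\otimes N}$). Then $\operatorname{neg}(Q)\le(1+s^{-2})N\varepsilon^+$. Every normalized $g$ with word rank at most $2^{2s^2}$ (resp. chain rank at most $2^{s^2}$) satisfies*

$$d(g,Q)\ge1-2^{-\sqrt s/2}-\frac{\operatorname{neg}(g)}{(1-3s^{-2})N\varepsilon^-}.$$

App. B.6 proves this by revealing the copies one at a time. At each step, the conditional of $g$ either contributes its share of negative mass or differs noticeably from the target.

## 4 Expressiveness of Valid Circuits and Relationship to Other Models

Several communities use low-rank representations whose non-negativity must be arranged separately. We first describe what is known about them.

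**Squares and sums of squares.** Squared and monotonic structured circuits are incomparable under exact representation (Loconte et al., 2024; 2025; Wang & Van den Broeck, 2025). Glasser et al. (2019) compare the corresponding tensor networks, and Gonçalves & Zuidberg Dos Mártires (2026) give separations for positive unital circuits. The bounds of Lee et al. (2015) provide non-negative low-rank matrices with no small positive semidefinite factorization. These results concern particular reasons for being non-negative. Theorem 1 applies to every valid structured circuit.

**Matrix product operators (MPOs).** A positive MPO need not have a small local purification (De las Cuevas et al., 2013; 2016). Closest to our work, Kliesch et al. (2014) prove that testing positivity of an MPO is NP-hard. They conclude that exact purification cannot be efficient unless P = NP, and they point to approximation as a way forward. Hardness of detecting a negative entry does not exclude a small valid model nearby. Theorem 2 excludes it.

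**Unconstrained density estimators.** Sketching methods fit tensor trains without enforcing non-negativity (Hur et al., 2022), and one can fit a non-negative model to the result afterwards (Tang et al., 2025). Theorem 1 shows that this second stage can require exponential size, even if the first stage is exponentially accurate.

### 4.1 Exponential Separation of Almost Valid and Valid Circuits

Set $\alpha=1/500$.

**Theorem 1** (The cost of non-negativity). *For infinitely many $n$, there is an explicit normalized structured circuit $Q$ over $n$ Boolean variables, of size $n^{O(1)}$ and with $0<\operatorname{neg}(Q)\le2^{-n^\alpha}$, such that the following holds. Every normalized structured circuit $g$ of size at most $2^{n^\alpha}$, on any tree region graph, satisfies*

$$d(g,Q)\ \ge\ 1-2^{-n^\alpha}-(1+n^{-\alpha})\,\frac{\operatorname{neg}(g)}{\operatorname{neg}(Q)}.\tag{2}$$

*The same holds over word variables with $n$ bits in total, and there $g$ need not be structured.*

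We prove this in App. B.7. Removing a fraction $\Delta$ of the negative mass therefore costs $\Delta-o(1)$ in total variation. By Eq. (1), this is tight for every $\Delta\in[0,1]$. Without the size bound, clipping removes all of the negative mass at a cost of at most $2^{-n^\alpha}$.

The statement for words extends to continuous variables in $[0,1]$ and arbitrary integrable input functions. We read each word from the leading binary digits of a variable. Averaging $g$ over the resulting cells increases neither its size, nor its negative mass, nor its distance from $Q$.

**Corollary 1** (Ensembles and MPOs). *For the Boolean circuit $Q$ of Theorem 1, the distribution $p=Q_+/\mathbb EQ_+$ satisfies $d(p,Q)\le2^{-n^\alpha}$ and has the following properties.*

*(a) Let $g$ be a convex combination of at most $2^{n^\alpha/2}$ valid structured circuits, each of size at most $2^{n^\alpha}$ and each on its own region graph. Then $d(g,p)\ge1-2^{1-n^\alpha/2}$ and $\mathrm{KL}(p\,\|\,g)=\Omega(n^\alpha)$.*

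*(b) The diagonal $n$-qubit state given by $p$ is within trace distance $2^{-n^\alpha}$ of a Hermitian trace-one MPO of polynomial bond dimension. Its trace distance from every positive semidefinite trace-one MPO of bond dimension at most $2^{n^\alpha}$, in any qubit order, is at least $1-2^{1-n^\alpha}$.*

### 4.2 No Universal Replacement for Squaring

We now turn to question (B), where the target is exactly valid. Rotation mixtures turn one negative value of a quadratic polynomial into an obstruction for every small valid circuit.

**Theorem 2** (Robust hardness of validity). *Given a normalized structured circuit $Q$ over $n$ Boolean variables with rational parameters, it is coNP-hard to distinguish the following cases.*

1. *$Q$ is valid.*
2. *$\operatorname{neg}(Q)\le2^{-n^\alpha}$, but every valid structured circuit $g$ of size at most $2^{n^\alpha}$ has $d(g,Q)\ge1-2^{-n^\alpha}$.*

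The proof is in App. B.8. To state its consequence, we formalize what it means to be non-negative by construction.

**Definition 3** (Non-negativity scheme). A *non-negativity scheme* is a polynomial-time algorithm $\Phi$ that maps every bit string $\theta$ to a convex combination of valid structured circuits over Boolean variables, with rational parameters.

The scheme is *universal* if there is a polynomial $P$ with the following property. For every valid structured circuit $q$ over Boolean variables, with rational parameters and description length $|q|$, some $\theta$ of length at most $P(|q|)$ satisfies $d(\Phi(\theta),q)\le1-1/P(|q|)$.

Structured monotonic circuits, real and complex squared circuits, sums of squares, Inception circuits and locally purified states all give schemes. So does any system of efficiently checkable non-negativity certificates: let $\theta$ contain a circuit and a certificate, and output the uniform distribution if the check fails. Universality is a weak requirement. It asks only for an inverse-polynomial overlap with the target, and it does not ask that $\theta$ can be found efficiently.

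**Theorem 3** (No universal scheme). *If a universal non-negativity scheme exists, then $\mathrm{coNP}\subseteq\mathrm{MA}$ and the polynomial hierarchy collapses. If $\mathrm{NP}=\mathrm{coNP}$, then a universal scheme exists.*

We prove this in App. B.9. The second statement shows that a complexity assumption is needed in the first.

## 5 Discussion & Conclusion

A model class that guarantees non-negativity loses expressiveness in two ways. Some distributions that small subtractive circuits describe with exponential accuracy are far from all small valid circuits. Among the valid circuits, every efficient parameterization misses some almost entirely, unless the polynomial hierarchy collapses. Generalizations of squaring can keep enlarging the set of reachable distributions, but they cannot remove either loss.

These are worst-case asymptotic results with a small exponent, and they do not predict performance on a particular data set. Three problems remain open.

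- **The exponent.** We do not know the best possible $\alpha$ in Theorem 1.
- **Unstructured Boolean circuits.** Extending Theorem 1 to them would include an exponential lower bound for general decomposable circuits with negative weights.
- **Conditions for repair.** Our construction relies on many sites passing close to a hole. Targets whose conditional probabilities are bounded away from zero may be easier to repair.

## A Circuits

**Definition A.1** (Circuit). A *circuit* is a directed acyclic graph of input, weighted sum and product units, with one output. The *scope* of a unit is the set of variables occurring below it. We require *smoothness*: the inputs of a sum have equal scopes. We also require *decomposability*: the inputs of a product have disjoint scopes. The *size* counts units and edges.

A *tree region graph* is a rooted binary tree whose leaves are the variables. The leaves below a node form a *region*. A circuit is *structured* if, for some such tree, every product has two inputs whose scopes are the two children of a region.

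**Lemma A.1** (Ranks of circuits).

*(a) Ranks do not increase when variables are fixed or averaged out. A set and its complement have equal rank. For disjoint sets, $\operatorname{rk}_g(\mathbf Y\cup\mathbf Y')\le\operatorname{rk}_g(\mathbf Y)\operatorname{rk}_g(\mathbf Y')$.*

*(b) A circuit of size $S$ has word rank at most $S$.*

*(c) A structured circuit of size $S$ over $n$ variables has chain rank at most $S^{\log_2n}$.*

*Proof.* (a) Fixing and averaging act linearly on rows or on columns, and complementation transposes the matrix. Let $U_{\mathbf Y}$ be the span of the functions of $\mathbf Y$ obtained by fixing all other variables of $g$. For any assignment outside $\mathbf Y\cup\mathbf Y'$, the restriction of $g$ lies in $U_{\mathbf Y}\otimes U_{\mathbf Y'}$. This gives the product bound.

(b) Let $\mathbf Y$ be a single variable. Expand the circuit from its output, stopping at units with scope $\mathbf Y$. Every term contains exactly one such unit, and its other factors do not depend on $\mathbf Y$. Hence $\operatorname{rk}_g(\mathbf Y)\le S$. Complex weights make no difference, because a real matrix has the same rank over $\mathbb R$ and $\mathbb C$.

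(c) In a structured circuit, the same expansion works for every region $\mathbf Y$. Order the leaves depth-first, visiting the larger child first. The prefix before a leaf is a disjoint union of regions, one for each step into a second child on the path to that leaf. Each such step at least halves the number of leaves, so there are at most $\log_2n$ regions. Apply (a). ∎

## B Proofs

### B.1 Representing Rotation Mixtures

*Proof of Proposition 1.* Substituting $\operatorname{Re}\tau_i=(\tau_i+\tau_i^{-1})/2$ gives $F=\sum_\ell\hat F_\ell\,\tau^\ell$. The sum ranges over $\ell\in\{-1,0,1\}^r$ with $|\ell|\le2$. Moreover, $\hat F_0=1$ and $\sum_\ell|\hat F_\ell|\le s$. Since $|\langle\ell,v_j\rangle|\le2$,

$$q_f=\sum_\ell\hat F_\ell\prod_jZ^{-1}\,z_j^{\,2+\langle\ell,v_j\rangle}\,\bar z_j^{\,2-\langle\ell,v_j\rangle}.\tag{3}$$

Each site factor is a polynomial of degree four in the products $x_ay_a$. It is therefore a linear combination of $O(B^4)$ terms, each a monomial in $x$ times a monomial in $y$. Multiplying the sites in a fixed order gives a structured circuit of polynomial size. Its weights have rational real and imaginary parts. Computing the two parts of each unit separately gives real weights at a constant-factor cost.

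Write $z=a+\mathrm ib$, where $a$ and $b$ are independent, centered and identically distributed. Then

$$Z\,\mathbb E[w\sigma]=\mathbb E[a^4-b^4+2\mathrm i(a^3b+ab^3)]=0,$$

and likewise for $\sigma^{-1}$. Each non-zero $\ell$ in Eq. (3) has an entry $\pm1$. A site whose direction is the corresponding unit vector makes that term average to zero. Hence $\mathbb Eq_f=1$. The claim about validity follows from $\nu\ge0$. ∎

### B.2 Estimates for One Site

Set $\rho=s^{49}$ and $\beta=s^{-55}$, and define the ring

$$A=\{z\in\mathbb Z[\mathrm i]:\rho/2<|z|\le\rho\}.$$

Norms $\|\cdot\|_2$ refer to the uniform probability measure.

**Lemma B.1.** *For a single site, the following hold.*

*(a) $w=O(B^2)$ everywhere, and $\mathbb E[w\mathbf 1_A]=\Omega(s^{-45})$.*

*(b) $|\mathbb E[w\sigma^k]|\le1-\Omega(s^{-45})$ for $1\le|k|\le L$.*

*(c) For $3\le k\le L$, the function $T=\mathbf 1_A\sigma^k$ can be written as $T^{\rm lo}+T^{\rm hi}$, where $|T^{\rm lo}|=O(s^{-48})$ everywhere and*

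$$\big|\mathbb E[a(x)\,b(y)\,T^{\rm hi}(z(x,y))]\big|\le e^{-s^3/9}\|a\|_2\|b\|_2\qquad\text{for all functions }a,b.$$

*Proof.* (a) The coordinates of $z$ are independent centered $\mathrm{Bin}(B,1/4)$ variables. Thus $Z=\Theta(B^2)$, and $|z|=O(B)$ gives $w=O(B^2)$.

Since $\rho\le\sqrt B$, Stirling's formula shows that every point of $A$ has probability $\Omega(1/B)$ under uniform $(x,y)$. Under the density $w$, each point of $A$ therefore has probability at least some $\omega=\Omega(\rho^4/B^3)$. As $|A|=\Theta(\rho^2)$, we get $\omega|A|=\Omega(\rho^6/B^3)=\Omega(s^{-45})$.

(b) For $\xi\in[-\pi,\pi]^2$, write $\xi\cdot z=\xi_1\operatorname{Re}z+\xi_2\operatorname{Im}z$ and

$$\hat T(\xi)=\sum\nolimits_{z\in A}\sigma(z)^ke^{-\mathrm i\xi\cdot z}.$$

Suppose $\|\xi\|_\infty\le\beta$ and $|k|\le L$. Within distance one of the ring, the summand has modulus one and gradient $O(L/\rho+\beta)=O(L/\rho)$. Compare each summand with its integral over the unit square centered at $z$. The union of these squares differs from the continuous ring by area $O(\rho)$, so

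$$\hat T(\xi)=\int_{\rho/2<|z|\le\rho}\sigma(z)^ke^{-\mathrm i\xi\cdot z}\,\mathrm d^2z+O(L\rho).\tag{4}$$

In polar coordinates, $\sigma^k=e^{2\mathrm ik\theta}$. For $\xi=0$ and $k\ne0$, the integral vanishes, and hence $|\hat T(0)|=O(L\rho)\le|A|/2$. Splitting off mass $\omega$ from each point of $A$ gives

$$|\mathbb E[w\sigma^k]|\le1-\omega|A|+\omega|\hat T(0)|\le1-\omega|A|/2.$$

(c) By Fourier inversion,

$$T(z)=(2\pi)^{-2}\int_{[-\pi,\pi]^2}\hat T(\xi)e^{\mathrm i\xi\cdot z}\,\mathrm d\xi.$$

Let $T^{\rm lo}$ be the contribution of $\|\xi\|_\infty\le\beta$, and let $T^{\rm hi}$ be the rest.

For $T^{\rm lo}$, expand $e^{-\mathrm i\xi\cdot z}$ in Eq. (4) to degree five. The Taylor polynomial has angular frequencies of absolute value at most five. It integrates to zero against $e^{2\mathrm ik\theta}$, because $2k\ge6$. The remainder is $O((\rho\beta)^6)$. Therefore

$$|\hat T(\xi)|=O(\rho^8\beta^6+L\rho)=O(s^{62})\quad\text{for }\|\xi\|_\infty\le\beta,\qquad |T^{\rm lo}|=O(\beta^2s^{62})=O(s^{-48}).$$

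For $T^{\rm hi}$, view $e^{\mathrm i\xi\cdot z(x,y)}$ as the kernel of an operator on $L^2$ of the uniform measure. Up to a scalar of modulus one, this operator is the tensor product of $B$ copies of $K(\xi_1)$ and $B$ copies of $K(\xi_2)$, where

$$K(\theta)=\frac12\begin{pmatrix}1&1\\1&e^{\mathrm i\theta}\end{pmatrix}.$$

The matrix $K(\theta)$ has Frobenius norm one and determinant of modulus $\frac12|\sin(\theta/2)|$. For $|\theta|\le\pi$, its larger singular value is thus $\cos(\theta/4)\le e^{-\theta^2/32}$. When $\|\xi\|_\infty>\beta$, the tensor product has norm at most $e^{-\beta^2B/32}=e^{-s^3/8}$. Since $|\hat T|\le|A|$, the kernel $T^{\rm hi}(z(x,y))$ has operator norm at most $|A|e^{-s^3/8}\le e^{-s^3/9}$. ∎

### B.3 The Frequency Filter

*Proof of Proposition 2.* Put $R=2^{2s^2}$ and $t=s^2$.

**Removing exceptional values.** For a word variable $X$, let $U_X$ be the span of the functions of $X$ obtained by fixing all other variables of $g$. Its dimension is at most $R$.

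Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals also have norm one. Take such a basis $(e_a)$ of $(U_X,\|\cdot\|_1)$ and set $\lambda_X=\sum_a|e_a|$. Then

$$\mathbb E\lambda_X\le R,\qquad |u(x)|\le\lambda_X(x)\|u\|_1\quad\text{for all }u\in U_X.$$

Call a value $x$ *good* if $\lambda_X(x)\le2^sR$. By Markov's inequality, at most a fraction $2^{-s}$ of the values are not good.

Fix all variables outside one site $(X,Y)$, and let $G(x,y)$ be the restriction of $g$. We have $G(\cdot,y)\in U_X$ and $G(x,\cdot)\in U_Y$. Applying the pointwise bound twice gives

$$|G(x,y)|\le\lambda_X(x)\lambda_Y(y)\|G\|_1.$$

Let $G'$ equal $G$ when both arguments are good, and zero otherwise. It has rank at most $R$ and satisfies $\|G'\|_2\le(2^sR)^2\|G\|_1$. Its singular values sum to at most $\sqrt R\,\|G'\|_2$. Applying Lemma B.1(c) to its singular value decomposition yields

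$$\big|\mathbb E[G'\,T^{\rm hi}]\big|\le\eta\|G\|_1,\qquad\text{where }\eta=e^{-s^3/9}\,4^sR^{5/2}.\tag{5}$$

**The event.** Say that site $j$ is *hit* if $z_j\in A$. Let $\mathcal E$ be the event that all words have good values and every direction has at least $t$ hit sites.

Under $\nu$, the sites are independent. By Lemma B.1(a), a given word fails to be good with probability $O(B^22^{-s})$. Each direction has $\Omega(ms^{-45})=\Omega(s^3)$ hits in expectation. By the Chernoff bound, it has fewer than $t$ hits with probability $e^{-\Omega(s^3)}$. There are polynomially many words and directions, so $\mathbb E[\nu\mathbf 1_{\mathcal E^c}]\le2^{-s/2}$.

**Bounding one frequency.** Let $3\le|\ell|\le L$. Choose three non-zero coordinates of $\ell$, or all of them if there are fewer than three. Let $v$ contain their signs and be zero elsewhere. Then $v$ is a direction, and $k=\langle\ell,v\rangle$ satisfies $3\le k\le L$. Let $T=\mathbf 1_A\sigma^k$.

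Order the $m$ sites of direction $v$, and partition $\mathcal E$ according to the set $S$ of the first $t$ of them that are hit. The contribution of a fixed $S$ to $\mathbb E[g\mathbf 1_{\mathcal E}\tau^\ell]$ has the form

$$\mathbb E\Big[g\,h_S\prod\nolimits_{j\in S}\mathbf 1[x_j,y_j\text{ good}]\;T(z_j)\Big].$$

Here $h_S$ collects the conditions and phases of the other sites. It satisfies $|h_S|\le1$ and does not depend on the sites in $S$. Now use the telescoping identity

$$\prod_{j\in S}T(z_j)=\prod_{j\in S}T^{\rm lo}(z_j)+\sum_{i\in S}T^{\rm hi}(z_i)\prod_{j\in S,\,j<i}T^{\rm lo}(z_j)\prod_{j\in S,\,j>i}T(z_j).$$

The first product contributes at most $(Cs^{-48})^t\|g\|_1$ for an absolute constant $C$. For the term indexed by $i$, fix all variables outside site $i$. The factors from the other sites become constants of modulus at most one. Applying Eq. (5) and averaging over the fixed variables bounds this term by $\eta\|g\|_1$.

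There are $\binom mt\le(es^{46})^t$ choices of $S$. Hence

$$\big|\mathbb E[g\mathbf 1_{\mathcal E}\tau^\ell]\big|\le\Big((eCs^{-2})^t+2^{O(s^2\log s)}e^{-s^3/9}\Big)\|g\|_1\le2^{-s^2}\|g\|_1.\qquad∎$$

### B.4 Persistence of Negative Mass

*Proof of Proposition 3.* Write $\mathrm{negl}$ for any quantity bounded in absolute value by $2^{-s^2+O(s\log s)}$. For large $s$, this is smaller than $2^{-s^2/2}$.

The *degree* of a trigonometric polynomial is the largest $|\ell|$ among its frequencies. Suppose it has degree at most $L$ and modulus at most $2s$. Then the absolute values of its coefficients sum to at most

$$2s(2L+1)^s=2^{O(s\log s)}.\tag{6}$$

**A polynomial threshold.** Let $D=32s^{12}$. For $y\in[-2s,2s]$, define

$$\psi(y)=\Pr\Big[\mathrm{Bin}\big(D,\tfrac12-\tfrac y{4s}\big)\ge D\big(\tfrac12+\tfrac\kappa{8s}\big)\Big].$$

This is a polynomial of degree at most $D$ with values in $[0,1]$. By Hoeffding's inequality, $\psi(y)\le e^{-s^2}$ for $y\ge0$ and $\psi(y)\ge1-e^{-s^2}$ for $y\le-\kappa$. Consequently,

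$$(y+\kappa)_--2se^{-s^2}\ \le\ -y\,\psi(y)\ \le\ y_-.\tag{7}$$

We have $|F|\le s$ and $2(D+1)\le L$. So Eq. (6) applies to $\psi(F\pm\kappa)$ and to $(F\pm\kappa)\psi(F\pm\kappa)$.

**The upper bound.** By independence, $\mathbb E[\nu\tau^\ell]=\prod_j\mathbb E[w\sigma^{\langle\ell,v_j\rangle}]$, and each factor has modulus at most one. If $\ell_i\ne0$, apply Lemma B.1(b) to the $m$ sites whose direction is the $i$-th unit vector. This gives

$$|\mathbb E[\nu\tau^\ell]|\le e^{-\Omega(s^3)}\qquad\text{for }1\le|\ell|\le L.\tag{8}$$

Using Eq. (7) with $y=F-\kappa$, and then Eqs. (6) and (8), we obtain

$$\operatorname{neg}(q_f)=\mathbb E[\nu\,F(\tau)_-]\le-\int(F-\kappa)\psi(F-\kappa)+\mathrm{negl}\le\varphi(-\kappa)+\mathrm{negl}.$$

**The lower bound.** Let $\mathcal E$ be the event that Proposition 2 provides for $g$. Since $|q_f|\le s\nu$, we have $\|g\|_1\le s+1$. Define

$$a_\ell=\mathbb E[g\mathbf 1_{\mathcal E}\tau^{-\ell}],\qquad F'=\sum\nolimits_{|\ell|\le2}a_\ell\,\tau^\ell.$$

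The polynomial $F'$ is real-valued, because $a_{-\ell}=\overline{a_\ell}$.

For $|\ell|\le2$, Eq. (8) gives $\mathbb E[q_f\tau^{-\ell}]=\hat F_\ell+\mathrm{negl}$, where frequencies absent from $F$ have coefficient zero. Therefore

$$|a_\ell-\hat F_\ell|\le\|g-q_f\|_1+s\,\mathbb E[\nu\mathbf 1_{\mathcal E^c}]+\mathrm{negl}\le2s^{-7}.$$

There are at most $(2s+1)^2$ such frequencies. It follows that $|F'-F|\le\kappa$ at every point of the torus.

Let $\Psi=\psi(F+\kappa)$. Proposition 2 and Eq. (6) show that $\mathbb E[g\mathbf 1_{\mathcal E}\Psi(\tau)]=\int F'\Psi+\mathrm{negl}$. Since $0\le\Psi\le1$,

$$\operatorname{neg}(g)\ge-\mathbb E[g\mathbf 1_{\mathcal E}\Psi(\tau)]\ge-\int(F+\kappa)\psi(F+\kappa)-\mathrm{negl}\ge\varphi(2\kappa)-\mathrm{negl}.$$

The last step is Eq. (7) with $y=F+\kappa$. ∎

### B.5 Boolean Variables

*Proof of Proposition 4.* Fix the pointers to a value $\pi$. For a function $g$, define $g_\pi$ by also averaging out all unselected blocks and the last bit of each selected block. Then $g_\pi$ is a function of the selected words. Each parity factor averages to one, so $(\tilde q_f)_\pi=q_f$, and the same holds for the negative parts. Thus $\tilde q_f$ is normalized and $\operatorname{neg}(\tilde q_f)=\operatorname{neg}(q_f)$.

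**The circuit.** In the circuit for Eq. (3), replace each input monomial by a function of the corresponding pool: the monomial of the selected word, times all parity factors of that pool. Up to the constant $2^H$, this function has an ordered branching program of width $O(H)$. The program reads the pointer and then the blocks. It stores the pointer, the current parity and whether a test has failed.

Such programs are structured circuits on a common linear tree. Every term of the expanded circuit contains exactly one input per word, so the substitution computes $\tilde q_f$. In this variable order, every prefix has rank at most the product of the number of terms in Eq. (3), the number of monomials per site and the program width. Hence $\tilde q_f$ also has polynomial chain rank.

**Few blocks are split.** Let $g$ be as in the statement, and fix an ordering in which all prefixes have rank at most $2^{s^2}$. Put $h=s^2+1$. A prefix *splits* a block if it contains some but not all of its bits. We claim that every prefix splits fewer than $2h$ blocks.

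Suppose that some prefix splits at least $2h$ blocks. Each block is selected with probability $1/H\le1/4$. By Markov's inequality, at least half of the pointer values leave $h$ or more split blocks unselected.

Fix such a value $\pi$ and $h$ such blocks. Let $a,b\in\{0,1\}^h$ list the parities of their parts inside and outside the prefix. The mass that $\tilde q_f$ assigns to $(a,b)$, given $\pi$, forms the matrix $2^{-h}I$. The corresponding matrix for $g$ has rank at most $2^{s^2}=2^{h-1}$. Their difference therefore has at least $2^{h-1}$ singular values of size at least $2^{-h}$.

The sum of the absolute entries of a matrix is at least the sum of its singular values. So the two restrictions to $\pi$ are at $L^1$ distance at least $1/2$. Averaging over $\pi$ gives $\|g-\tilde q_f\|_1\ge1/4$, a contradiction.

**Selected blocks rarely overlap.** The *span* of a block is the smallest interval of the ordering that contains it. If two spans intersect, the block that starts earlier is split by the prefix ending just before the other starts. There are $JH$ blocks, so at most $2hJH$ pairs have intersecting spans.

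Two given blocks are both selected with probability at most $H^{-2}$. The selected blocks thus have pairwise disjoint spans, except with probability $2hJ/H\le s^{-2}$.

The complement of a span is the union of a prefix and a suffix. By Lemma A.1(a), every span has rank at most $2^{2s^2}$. When the selected spans are disjoint, the only bits of a selected span that survive in $g_\pi$ are those of its own word. In that case, $g_\pi$ has word rank at most $2^{2s^2}$.

**Conclusion.** We have $\mathbb E_\pi\|g_\pi-q_f\|_1\le\|g-\tilde q_f\|_1\le s^{-9}$. Hence $\|g_\pi-q_f\|_1\le s^{-7}$, except with probability $s^{-2}$. Proposition 3 therefore applies to at least a fraction $1-2s^{-2}$ of the $g_\pi$. By convexity, $\operatorname{neg}(g)\ge\mathbb E_\pi\operatorname{neg}(g_\pi)$, which proves the bound. ∎

### B.6 Products

*Proof of Proposition 5.* Let $q$ denote $q_f$ or $\tilde q_f$, and put

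$$\varepsilon=\operatorname{neg}(q),\qquad p=\frac{q_+}{1+\varepsilon},\qquad P=p^{\otimes N},\qquad \delta=s^{-9},\qquad \mu=(1-2s^{-2})\varepsilon^-.$$

Both $\varepsilon$ and $\mu$ are at most $\varepsilon^+\le2^{-\sqrt s}$. From $\|q\|_1=1+2\varepsilon$ and $\|q-p\|_1=2\varepsilon$, we get

$$d(Q,P)\le\tfrac12\big((1+2\varepsilon)^N-1\big)=\operatorname{neg}(Q)\le(1+s^{-2})N\varepsilon^+.$$

We may assume $\operatorname{neg}(g)\le N\varepsilon^-$, since otherwise the claimed lower bound is negative.

**Clipping the conditionals.** Let $g_i$ be the marginal of $g$ on the first $i$ copies, with $g_0=1$. For a history $x_{<i}$ with $g_{i-1}(x_{<i})>0$, define

$$\gamma_i=\frac{g_i(x_{<i},\cdot)}{g_{i-1}(x_{<i})},\qquad \hat\gamma_i=\frac{(\gamma_i)_+}{1+\operatorname{neg}(\gamma_i)}.$$

Sampling successively from the $\hat\gamma_i$ only visits histories with positive marginals. This defines a valid density $\hat g$. By induction, its marginals satisfy $\hat g_i\le(g_i)_+$. In particular, $d(g,\hat g)=\operatorname{neg}(g)$.

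The increase in negative mass at step $i$ is

$$\operatorname{neg}(g_i)-\operatorname{neg}(g_{i-1})=\mathbb E_{x_{<i}}\big[\operatorname{neg}(g_i(x_{<i},\cdot))-g_{i-1}(x_{<i})_-\big].$$

The bracket is non-negative by convexity. When $g_{i-1}>0$, it equals $g_{i-1}\operatorname{neg}(\gamma_i)$, which is at least $\hat g_{i-1}\operatorname{neg}(\gamma_i)$. Summing over $i$ gives

$$\operatorname{neg}(g)\ge\mathbb E\Big[\hat g\sum\nolimits_{i=1}^N\operatorname{neg}(\gamma_i)\Big].\tag{9}$$

**Steps with little negative mass.** Call step $i$ *cheap* if $\operatorname{neg}(\gamma_i)<\mu$. This is determined by $x_{<i}$. By Lemma A.1(a), $\gamma_i$ obeys the same rank bound as $g$. So Proposition 3 or 4 implies $\|\gamma_i-q\|_1>\delta$ at a cheap step. It follows that

$$d(\hat\gamma_i,p)\ge\delta/2-\mu-\varepsilon\ge\delta/4.$$

For valid densities $u$ and $u'$, the Cauchy–Schwarz inequality gives $\mathbb E\sqrt{uu'}\le\sqrt{1-d(u,u')^2}$. Thus $\mathbb E\sqrt{\hat\gamma_ip}$ is at most $e^{-\delta^2/32}$ at cheap steps and at most one at all other steps.

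Let $K$ count the cheap steps along a path in the support of $\hat g$. Averaging out the copies from last to first yields

$$\mathbb E\big[\sqrt{\hat gP}\;e^{\delta^2K/32}\big]\le1.$$

Since $\min(\hat g,P)\le\sqrt{\hat gP}$, the mass of $\min(\hat g,P)$ on $\{K>N/s^2\}$ is at most $e^{-\delta^2N/(32s^2)}=e^{-s^2/32}$. Its total mass is $1-d(\hat g,P)$. Hence

$$\Pr\nolimits_{\hat g}[K\le N/s^2]\ge1-d(g,Q)-\operatorname{neg}(g)-\operatorname{neg}(Q)-e^{-s^2/32}\ge1-d(g,Q)-2^{-\sqrt s/2}.$$

On this event, the sum in Eq. (9) is at least $(1-s^{-2})N\mu\ge(1-3s^{-2})N\varepsilon^-$. Rearranging completes the proof. ∎

### B.7 Exponential Separation

**Lemma B.2.** *If $f$ is admissible and $f(u^*)\le-1/s$ for some $u^*\in\{-1,1\}^r$, then $\varphi(2\kappa)\ge2^{-O(s\log s)}$. In particular, $\varepsilon^->0$.*

*Proof.* On $[-1,1]^r$, the polynomial $f$ is $2s$-Lipschitz in the maximum norm. Suppose each $\tau_i$ is within angle $1/(2s)$ of $u_i^*$. Then $|\operatorname{Re}\tau_i-u_i^*|\le1/(8s^2)$, so $F\le-3/(4s)$ and $(F+2\kappa)_-\ge1/(2s)$. This set has measure $(2\pi s)^{-r}$. ∎

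*Proof of Theorem 1.* Take $r=s$ and $f(u)=1+\frac2s\sum_iu_i$. This polynomial is admissible and has minimum $-1$, so Lemma B.2 applies.

Let $V$ be the measure of $\{F\le\kappa\}$ in the torus. Hoeffding's inequality gives $V\le e^{-s(1-\kappa)^2/8}$. Since $\varphi(-\kappa)\le2V$, we have $\varepsilon^+\le2^{-\sqrt s}$.

**Comparing $\varepsilon^+$ and $\varepsilon^-$.** Write $\tau_i=-e^{\mathrm i\theta_i}$ with $\theta\in[-\pi,\pi]^s$. Then

$$F+1=\frac4s\sum\nolimits_i\sin^2(\theta_i/2).$$

The ratio $\sin((1-1/s)x)/\sin x$ increases on $(0,\pi/2]$, because $x\cot x$ decreases there. Its square is therefore at most $\cos^2(\pi/(2s))\le1-s^{-2}$.

It follows that the map $\theta\mapsto(1-1/s)\theta$ sends $\{F\le\kappa\}$ into $\{F\le\kappa-s^{-2}\}$. This map multiplies volumes by $(1-1/s)^s\ge1/4$. Hence

$$\varphi(2\kappa)\ge(s^{-2}-3\kappa)\frac V4\ge\frac V{8s^2},\qquad \varphi(-\kappa)-\varphi(2\kappa)\le3\kappa V\le24s^{-2}\varphi(2\kappa).$$

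Together with Lemma B.2, this gives $\varepsilon^+\le(1+O(s^{-2}))\varepsilon^-$.

**Applying the product bound.** Let $Q=\tilde q_f^{\otimes N}$ for Boolean variables, and $Q=q_f^{\otimes N}$ for words. Proposition 5 gives $\operatorname{neg}(Q)\le2^{-\sqrt s/2}$. Applied to $g=Q$, it also shows that $\operatorname{neg}(Q)>0$. For every normalized $g$ within its rank bounds, it now yields

$$d(g,Q)\ge1-2^{-\sqrt s/2}-(1+s^{-1})\frac{\operatorname{neg}(g)}{\operatorname{neg}(Q)}.\tag{10}$$

There are $O(s^3)$ directions, so $J=O(s^{51})$ and $H=O(s^{55})$. In both cases, the total number of bits satisfies $s\le n=O(NJHB)=O(s^{241})$. Thus $Q$ has size $n^{O(1)}$, and $n^\alpha\le\sqrt s/2$ for large $s$.

By Lemma A.1, a circuit of size at most $2^{n^\alpha}$ has word rank at most $2^s$. If it is structured, its chain rank is at most $2^{s\log_2n}\le2^{s^2}$. So Eq. (10) applies and implies Eq. (2). ∎

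*Proof of Corollary 1.* We have $d(p,Q)=\operatorname{neg}(Q)$. By Eq. (10), every valid $g$ of chain rank at most $2^{s^2}$ satisfies

$$\mathbb E\min(g,p)=1-d(g,p)\le2^{1-n^\alpha}.$$

(a) If $g$ is a convex combination of valid functions $g^{(k)}$, then $\min(g,p)\le\sum_k\min(g^{(k)},p)$. This gives the distance bound. The bound on the divergence follows from the Bretagnolle–Huber inequality $1-d(g,p)\ge\frac12e^{-\mathrm{KL}(p\|g)}$.

(b) By App. B.5, $Q$ has polynomial chain rank. So $2^{-n}\operatorname{diag}(Q)$ is an MPO of polynomial bond dimension. Conversely, the diagonal of a positive semidefinite trace-one MPO, multiplied by $2^n$, is a valid function. Its chain rank is at most the bond dimension, or its square for periodic boundary conditions. Taking diagonals does not increase trace distance. ∎

### B.8 Robust Hardness of Validity

*Proof of Theorem 2.* It is NP-complete to decide whether a graph with $M$ edges has a cut of size at least $k$ (Garey et al., 1976). We may assume that $M$ is large, that $M/2<k\le M$, and that there are no isolated vertices.

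Put $b=k-\frac14-\frac M2$, which lies in $[\frac14,\frac M2]$, and define

$$f_0(u)=1+\frac1{2b}\sum\nolimits_{\{i,j\}\text{ an edge}}u_iu_j.$$

At a sign vector $u$, this equals $(k-\frac14-\operatorname{cut}(u))/b$. Set $s=M^7$, and let $f$ be the average of $a=\lfloor s/(2M)\rfloor$ copies of $f_0$ on disjoint variables. It has at most $s$ variables, and the absolute values of its coefficients sum to at most $1+2M$. So $f$ is admissible. The reduction outputs $Q=\tilde q_f^{\otimes N}$, which takes polynomial time.

If every cut is smaller than $k$, then $f$ is positive at all vertices of the cube. By multilinearity it is positive on the whole cube, and $Q$ is valid.

Otherwise, $f$ takes a value at most $-1/(4b)\le-1/s$ at a vertex. Lemma B.2 gives $\varepsilon^->0$. On the uniform torus, the $a$ copies of $f_0$ are independent, have mean one and lie in $[1-2M,1+2M]$. Hoeffding's inequality gives

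$$\varphi(-\kappa)\le2M\Pr[F\le\tfrac12]\le2M\,e^{-a/(32M^2)}=e^{-\Omega(s^{4/7})}.$$

Hence $\varepsilon^+\le2^{-\sqrt s}$, and Proposition 5 applies. With $\operatorname{neg}(g)=0$ and the size estimates from App. B.7, it gives the second case. ∎

### B.9 No Universal Scheme

*Proof of Theorem 3.* Let $\Phi$ be universal with polynomial $P$. We give a Merlin–Arthur protocol for the first case of Theorem 2. The circuits $Q$ produced by that reduction have description length polynomial in $n$.

Merlin sends a string $\theta$ of length at most $P(|Q|)$. Arthur computes $g=\Phi(\theta)$ and checks that it has the same variables as $Q$. He then estimates

$$O=\mathbb E\min(g,Q_+)=\mathop{\mathbb E}_{x\sim g}\min\Big(1,\frac{Q_+(x)}{g(x)}\Big).$$

Values and marginals of these circuits are rational numbers computable in polynomial time. Since $g$ is valid, Arthur can sample from it one variable at a time, with exponentially small error. The quantity being averaged lies in $[0,1]$. Polynomially many samples therefore estimate $O$ to within $1/(4P(|Q|))$ with high probability. Arthur accepts if the estimate is at least $1/(2P(|Q|))$.

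In the first case, $O=1-d(g,Q)$. By universality, this is at least $1/P(|Q|)$ for some $\theta$.

In the second case, every $\theta$ gives a convex combination of polynomially many valid structured circuits $g^{(k)}$ of polynomial size. Each of them satisfies

$$\mathbb E\min(g^{(k)},Q_+)\le1-d(g^{(k)},Q)+\operatorname{neg}(Q)\le2^{1-n^\alpha}.$$

Thus $O\le n^{O(1)}2^{-n^\alpha}$, and Arthur rejects with high probability for large $n$. This proves $\mathrm{coNP}\subseteq\mathrm{MA}$. Since $\mathrm{MA}\subseteq\mathrm{AM}$, and $\mathrm{coNP}\subseteq\mathrm{AM}$ collapses the polynomial hierarchy to its second level (Boppana et al., 1987), the first statement follows.

For the second statement, validity of a circuit is in coNP: normalization can be checked directly, and a negative value is witnessed by an assignment. If $\mathrm{NP}=\mathrm{coNP}$, every valid circuit has a short, efficiently checkable certificate. The certificate scheme described after Definition 3 then represents every valid structured circuit exactly. ∎

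## C Additional Related Works

**Communication complexity.** The principle that a low-rank matrix depends smoothly, on average, on the size of an intersection underlies Razborov's (2003) lower bounds and Sherstov's (2011) pattern matrix method. Lemma B.1(c) is a Fourier version of this principle, applied near a zero of the density. Letting part of the input select the relevant variables is a standard way to handle all variable partitions (Lam & Ruzzo, 1992). Sec. 3.3 adds parity checks so that almost every selection works, which the sharp constant in Eq. (2) requires.

**Tensor networks.** The conversion from trees to chains in Lemma A.1(c) is known; see, for example, Barthel et al. (2022). Guth Jarkovský et al. (2020) use Auerbach bases to control trace-norm errors when constructing MPO approximations. We use them to remove exceptional values without increasing any word rank.

**Sampling from signed approximations.** The sequential clipping in App. B.6 appears in Bremner et al. (2017), who use it to sample from a signed approximation of a distribution. It gives an efficient sampler within distance $\operatorname{neg}(Q)$ of our circuit $Q$. By Theorem 1, the distribution of that sampler is far from every small valid structured circuit.
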